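\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Global Optimality of the Bimetallic Strip\\ at Small Elastic Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bimetallic strip is the prototype of a responsive structure, and the best thickness ratio for its two layers goes back to Villarceau. We ask whether any other arrangement of the same two materials does better. We consider linearly elastic plates without voids, in two or three dimensions, and allow every measurable design of every period. For the principal bending modes, which include all modes when the materials are isotropic with a common Poisson ratio, we prove that Villarceau's bilayer is the unique global optimum if the two elastic moduli are sufficiently close. It is optimal simultaneously for the work of actuation, the blocking load and the workpiece objective, and there is no other local optimum. The threshold on the moduli is independent of the period, but is not explicit. Some threshold is necessary: among layered designs, the bilayer has the largest curvature exactly when the stiffness ratio lies between $1/9$ and $9$, and oblique laminates can overtake it sooner. For proportional moduli we give explicit bounds on the curvature of all designs, one of which is independent of the contrast. Finally, we determine the optimal stroke and blocking load of a two-dimensional lifting actuator in the slender limit at small contrast.
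\end{abstract}

\section{Introduction}

Thermostats, micromechanical switches and many soft actuators bend because a layer of responsive material is bonded to a passive one. The theory of this device is due to Villarceau~\cite{Vil} and Timoshenko~\cite{Tim}. A bilayer of thickness $H$ with mismatch strain $\alpha$ bends most when the moduli and thicknesses of the layers satisfy $E_sH_s^2=E_rH_r^2$. Its curvature is then $3\alpha/(2H)$, whatever the moduli. Multi-material printing now makes it possible to arrange the same two materials in almost any pattern, so one would like to know whether two flat layers remain the right choice.

Actuators have been designed by topology optimization since the work of Rodrigues and Fernandes~\cite{RF} and Sigmund~\cite{Sig}; see~\cite{SBB} for a recent phase-field approach. Our starting point is the paper of Akerson, Bourdin and Bhattacharya~\cite{ABB}. They express the work of actuation, the blocking load and the workpiece objective through compliances, and prove that optimal designs exist once the problem is regularized by a filter. Their computed lifting actuators resemble bimetallic strips. At equal moduli the amount of responsive material saturates near one half, and the saturated work changes little with the stiffness ratio. These computations cannot decide whether the bilayer is the true optimum, since the algorithm is local and the filter excludes fine patterns.

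There is reason to doubt it. Two-material design problems usually have no classical solution, because fine mixtures improve on sharp interfaces~\cite{All}. The standard remedy is relaxation over all composites. However, the set of effective tensors of two non-degenerate elastic materials is not known in general~\cite{Mil}; the recent characterization in~\cite{Bog} concerns a void or rigid phase. At small contrast, Allaire and Guti\'errez~\cite{AG} relax the second-order expansion of the objective and find laminates. This solves a truncated problem. Exact results for beams, such as the multilayer formulas of~\cite{VJ} or the optimal stiffness distributions of~\cite{HRS}, concern designs that vary in one direction only.

In this work we solve the unregularized, untruncated problem for a plate in bending at small contrast. We prove that for all pairs of sufficiently close moduli, which may be anisotropic, Villarceau's bilayer is strictly better than every other periodic design in each principal bending mode that the spontaneous strain excites. This holds for all three objectives at once. To our knowledge, the bilayer had not previously been shown to be optimal against non-layered designs for any pair of distinct moduli. The mechanism is that Villarceau's interface is also the neutral plane of the plate. The adjoint field vanishes there, so the possible gain from microstructure degenerates at the same rate as its cost. Energy estimates are too weak to exploit this, and we use a weighted $L^5$ estimate that is uniform in the period.

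Section~\ref{sec:back} recalls the classical calculation. In Section~\ref{sec:main} we formulate the design problem and prove the main result, Theorem~\ref{thm:main}. Section~\ref{sec:obj} applies it to the three objectives and to the filtered problem. Section~\ref{sec:large} turns to larger contrast. There we give explicit bounds for proportional moduli, solve the layered problem for every stiffness ratio, and show that non-layered designs can beat all layered ones. Section~\ref{sec:cant} treats the slender lifting actuator, and Section~\ref{sec:con} lists what remains open.

\section{Background: The bimetallic strip}\label{sec:back}

We take the thickness as the unit of length. Consider a layered strip in which the fiber at height $z\in(0,1)$ is responsive if $\chi(z)=1$ and structural if $\chi(z)=0$. Its modulus $E_\chi$ equals $E_r$ or $E_s$ accordingly, and its spontaneous strain is $\chi\alpha$. The total strain $f(z)$ is affine, and its slope is the curvature. Under an opposing moment $\lambda$, equilibrium reads
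\begin{equation}\label{eq:beam}
\int_0^1E_\chi(f-\chi\alpha)\,dz=0,\qquad \int_0^1zE_\chi(f-\chi\alpha)\,dz=-\lambda .
\end{equation}
\emph{Villarceau's bilayer} is
\begin{equation}
\chi_0:=\mathbf 1_{\{z>z_0\}},\qquad z_0:=\frac{\sqrt{E_r}}{\sqrt{E_r}+\sqrt{E_s}} .
\end{equation}
Since $E_sz_0^2=E_r(1-z_0)^2$, we have
\begin{equation}\label{eq:moments}
\int_0^1E_{\chi_0}(z-z_0)\,dz=0,\quad I:=\int_0^1E_{\chi_0}(z-z_0)^2dz=\frac{E_sz_0^2}{3},\quad \int_{z_0}^1E_r(z-z_0)\,dz=\frac{3I}{2}.
\end{equation}
The first identity says that the interface is the neutral plane. The solution of~\eqref{eq:beam} for $\chi_0$ is
\begin{equation}\label{eq:vill}
f(z)=\alpha z_0+\Big(\frac{3\alpha}{2}-\frac{\lambda}{I}\Big)(z-z_0).
\end{equation}
Thus the free curvature is $3\alpha/2$, and the blocking moment is $\lambda_0:=3\alpha I/2$.

\section{Optimizing responsive plates}\label{sec:main}

\subsection{Responsive plate}

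Let $d=2$ or $3$, and let the plate occupy the slab of points $x=(x',z)\in\R^{d-1}\times(0,1)$. Let $\Lambda\subset\R^{d-1}$ be any lattice, however fine or coarse. We write $Y=(\R^{d-1}/\Lambda)\times(0,1)$, and $\av{\cdot}$ for the average over $Y$.

Let $\Sy$ be the space of symmetric $d\times d$ matrices, and $\Sy'$ the subspace of those whose last row and column vanish. The projection of $a\in\Sy$ on $\Sy'$ is its in-plane part $a'$. The coordinate vectors are $\mathbf e_i$, the symmetrized tensor product is $\odot$, and $\eps(v)$ is the symmetrized gradient. The compatible strains are
\begin{equation}
\E:=\{a+zk+\eps(v):\ a,k\in\Sy',\ v\in W^{1,2}(Y;\R^d)\}.
\end{equation}
By Korn's inequality, $\E$ is closed in $L^2(Y;\Sy)$. It contains the constants and all fields $g(z)\odot\mathbf e_d$ with $g\in L^2$. For $e\in\E$, the average of $e'$ over $x'$ is $a+zk$. Hence $e$ determines its curvature
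\begin{equation}\label{eq:k}
k(e):=k=12\av{(z-\tfrac12)e'}.
\end{equation}

The structural and responsive materials have constant, symmetric, positive definite moduli $\C_s$ and $\C_r$. Upon stimulation the latter has a constant spontaneous strain $\eps^*\in\Sy$. A \emph{design} is any measurable function $\phi:Y\to[0,1]$, and it is \emph{classical} if it takes only the values $0$ and $1$. With $\Delta\C:=\C_r-\C_s$ and $\C_\phi:=\C_s+\phi\,\Delta\C$, the stress is
\begin{equation}\label{eq:stress}
\sigma=(1-\phi)\C_se+\phi\,\C_r(e-\eps^*)=\C_\phi e-\phi\,\C_r\eps^* .
\end{equation}
This covers the filtered SIMP designs of~\cite{ABB}, for which $\phi$ is a power of the filtered density.

Fix a bending mode $M\in\Sy'$ with $|M|=1$. Under the opposing moment $-\lambda M$, the equilibrium strain is the unique $e\in\E$ such that
\begin{equation}\label{eq:equil}
\av{\sigma\cdot\tilde e}=-\lambda\,M\cdot k(\tilde e)\qquad\forall\,\tilde e\in\E .
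\end{equation}
These are the full equations of linear elasticity in the slab with free faces. They also form the cell problem of a periodic plate~\cite{Cai,KV}; see~\cite{BNPS} for prestrained plates. The output of the actuator is its curvature in the mode $M$. It is affine in $\lambda$:
\begin{equation}
\kappa(\phi,\lambda):=M\cdot k(e)=\kappa(\phi)-\lambda\,\mathcal C(\phi).
\end{equation}
We call $\kappa(\phi)$ the free curvature and $\mathcal C(\phi)>0$ the compliance.

\begin{remark}\label{rem:sym}
Symmetries: Write $\check q(x',z)=q(-x',1-z)$. If $e\in\E$, then $\check e\in\E$ and $k(\check e)=-k(e)$. Hence $\kappa(\check\phi)=-\kappa(\phi)$ and $\mathcal C(\check\phi)=\mathcal C(\phi)$. Moreover, the free curvature is unchanged if we exchange $\C_s$ with $\C_r$ and replace $\phi$ by $1-\check\phi$. Indeed, the strain $\eps^*-\check e$ then produces the stress $-\check\sigma$.
\end{remark}

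\subsection{Principal modes and layered designs}

We call $M$ a \emph{principal mode} if $(\C_s^{-1}M)'$ and $(\C_r^{-1}M)'$ are parallel. Every mode is principal if $d=2$. The same is true if $\C_r$ is a multiple of $\C_s$, as in all the computations of~\cite{ABB}. For two isotropic materials with any Poisson ratios, the spherical mode, which measures mean curvature, is principal. For an arbitrary pair of materials, simultaneous diagonalization gives a basis of $\Sy'$ consisting of principal modes.

From now on $M$ is principal. For $i\in\{s,r\}$ we set
\begin{equation}
E_i:=(M\cdot\C_i^{-1}M)^{-1},\qquad B_i:=E_i\,\C_i^{-1}M,\qquad \alpha:=M\cdot\eps^* .
\end{equation}
Then $K:=B_s'=B_r'$ satisfies $M\cdot K=1$. We define $\chi_0$, $z_0$, $I$ and $\lambda_0$ as in Section~\ref{sec:back}. We assume $\alpha>0$; the case $\alpha<0$ follows by linearity and Remark~\ref{rem:sym}.

Let $Q_i$ be the plane stress modulus, that is, the inverse of the map $N\mapsto(\C_i^{-1}N)'$ on $\Sy'$. For a classical layered design $\chi=\chi(z)$, the solution of~\eqref{eq:equil} is
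\begin{equation}\label{eq:layered}
\sigma=Q_\chi\big(a+zk-\chi(\eps^*)'\big),\qquad e=\C_\chi^{-1}\sigma+\chi\eps^*,
\end{equation}
where $a$ and $k$ solve the positive definite system $\int\sigma\,dz=0$, $\int z\sigma\,dz=-\lambda M$. Take the product of this system with $K$ and use $Q_iK=E_iM$. We find that $f=M\cdot(a+zk)$ solves~\eqref{eq:beam}. In particular,
\begin{equation}
\kappa(\chi_0,\lambda)=\frac{3\alpha}{2}-\frac\lambda I .
\end{equation}

\subsection{Optimality of the bilayer}

We measure the distance of a design from the bilayer by
\begin{equation}
D(\phi):=\av{w\,|\phi-\chi_0|},\qquad w:=|z-z_0| .
\end{equation}

\begin{theorem}\label{thm:main}
There is a constant $\delta_0>0$, depending only on $\C_s$, with the following property. Let $M$ be a principal mode with $\alpha>0$, and suppose that
\begin{equation}\label{eq:small}
|\C_r-\C_s|\le\delta_0\,\frac{\alpha}{|\eps^*|}.
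\end{equation}
Then for every lattice, every design $\phi$ and every $|\lambda|\le2\lambda_0$,
\begin{equation}\label{eq:main}
6\alpha\,D(\phi)\ \le\ \frac{3\alpha}{2}-\frac\lambda I-\kappa(\phi,\lambda)\ \le\ 18\alpha\,D(\phi).
\end{equation}
Moreover, along the segment $\phi_t=\chi_0+t(\phi-\chi_0)$, $0\le t\le1$,
\begin{equation}\label{eq:mono}
6\alpha\,D(\phi)\le-\frac{d}{dt}\kappa(\phi_t,\lambda)\le18\alpha\,D(\phi).
\end{equation}
\end{theorem}

The proof rests on two lemmas. One is an exact formula for the loss of curvature, and the other controls the unknown field that appears in it. Let $B(z)$ equal $B_s$ for $z<z_0$ and $B_r$ for $z>z_0$.

\begin{lemma}\label{lem:id}
For any moduli, and any design $\phi$ with equilibrium strain $e$,
\begin{equation}\label{eq:id}
I\,\big[\kappa(\chi_0,\lambda)-\kappa(\phi,\lambda)\big]=\av{w\,|\phi-\chi_0|\;B\cdot(\C_r\eps^*-\Delta\C\,e)} .
\end{equation}
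\end{lemma}

\begin{proof}
The field $\eta:=(z-z_0)B$ depends only on $z$ and has in-plane part $(z-z_0)K$. So $\eta\in\E$ and $M\cdot k(\eta)=1$. We test~\eqref{eq:equil} with $\eta$, writing
\[
\sigma=\C_{\chi_0}e-\chi_0\C_r\eps^*+(\chi_0-\phi)(\C_r\eps^*-\Delta\C\,e).
\]
Since $\C_{\chi_0}\eta=E_{\chi_0}(z-z_0)M$, the identities~\eqref{eq:moments} give $\av{\C_{\chi_0}e\cdot\eta}=I\kappa(\phi,\lambda)$ and $\av{\chi_0\C_r\eps^*\cdot\eta}=3\alpha I/2$. Finally, $0\le\phi\le1$ implies $(\chi_0-\phi)(z-z_0)=w|\phi-\chi_0|$. The equation $\av{\sigma\cdot\eta}=-\lambda$ is therefore~\eqref{eq:id}.
\end{proof}

The strain $e$ has no uniform pointwise bound, and we must control its weighted average over the arbitrary set on which the design was changed. With $y=|\phi-\chi_0|$, an energy estimate bounds the relevant term by $\av{w^2y}^{1/2}\av{y}^{1/2}$. This is not comparable to $D(\phi)$ when $y$ lives both very near to and far from the interface. The weighted $L^2$ theory of singular integrals does not apply either, since $w$ belongs to the Muckenhoupt class $A_p$ only for $p>2$. We therefore use the norm
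\[
\norm{q}_w:=\av{w|q|^5}^{1/5}.
\]
By H\"older's inequality, on each vertical segment,
\begin{equation}\label{eq:embed}
\int_0^1|q|^2dz\le\Big(\int_0^1w|q|^5dz\Big)^{2/5}\Big(\int_0^1w^{-2/3}dz\Big)^{3/5}\le C\Big(\int_0^1w|q|^5dz\Big)^{2/5}.
\end{equation}
For $q\in L^2(Y;\Sy)$, let $\Gamma q\in\E$ be defined by $\av{(\C_s\Gamma q-q)\cdot\tilde e}=0$ for all $\tilde e\in\E$.

\begin{lemma}\label{lem:w}
If $z_0\in[\frac13,\frac23]$, then $\norm{\Gamma q}_w\le N\norm{q}_w$, where $N$ depends only on $\C_s$. In particular, $N$ is independent of the lattice.
\end{lemma}

\begin{proof}
We use two standard estimates.
\begin{itemize}
\item[(a)] A Fourier multiplier on $\R^d$ whose symbol is homogeneous of degree zero and smooth away from the origin is bounded on $L^5(\R^d,w\,dx)$, because $w\in A_5$~\cite{CF}.
\item[(b)] Let $O\subset\R^d$, $d\le3$, be a bounded smooth domain. Suppose that $U\in W^{1,2}(O)$ satisfies
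\begin{equation}\label{eq:U}
\int\C_s\eps(U)\cdot\eps(v)\,dx=\int\big(G\cdot\eps(v)+g\cdot v\big)\,dx
\end{equation}
for all $v\in W^{1,2}(O)$. Then $\norm{\eps(U)}_{L^5}\le C(\norm{G}_{L^5}+\norm{g}_{L^2})$. This is the $W^{1,p}$ estimate for the traction problem~\cite{ADN,Shen}, combined with the embedding $W^{1,5/4}\subset L^2$.
\end{itemize}

Extend $q$ and $e=\Gamma q$ periodically. Since $a+zk=\eps\big(ax+zkx-\frac12(x\cdot kx)\mathbf e_d\big)$, we have $e=\eps(u)$ in the slab for some $u$. Periodizing the test function shows that $\int(\C_se-q)\cdot\eps(v)\,dx=0$ for all $v\in W^{1,2}$ of bounded support. For $x_0'\in\R^{d-1}$, let $Z_\rho=\{|x'-x_0'|<\rho\}\times(0,1)$. We claim that
\begin{equation}\label{eq:local}
\norm{e}_{L^5(Z_1,w)}\le C\,\Theta,\qquad \Theta:=\norm{q}_{L^5(Z_2,w)}+\norm{e}_{L^2(Z_2)} .
\end{equation}

After subtracting a rigid motion from $u$, the inequalities of Korn and Sobolev give $\norm{u}_{L^5(Z_2)}\le C\Theta$. Choose smooth functions $\zeta_1,\zeta_2,\zeta_3$ that sum to one on $Z_1$ and vanish for $|x'-x_0'|\ge\frac32$. We take them supported in $\{z<\frac14\}$, $\{\frac18<z<\frac78\}$ and $\{z>\frac34\}$, respectively. For each such $\zeta$, the field $U=\zeta u$ satisfies~\eqref{eq:U} with
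\[
G=\zeta q+\C_s(\nabla\zeta\odot u),\qquad g=-(\C_se-q)\nabla\zeta .
\]
By~\eqref{eq:embed} and $w\le1$, we have $\norm{G}_{L^5(w)}+\norm{g}_{L^2}\le C\Theta$.

On the supports of $\zeta_1$ and $\zeta_3$ we have $w\ge\frac1{12}$. We apply (b) in a fixed smooth domain that coincides with the slab near the support, and obtain $\norm{\eps(U)}_{L^5}\le C\Theta$. For $\zeta_2$, the field $U$ has compact support and solves~\eqref{eq:U} in $\R^d$. So $\eps(U)$ is the sum of a multiplier as in (a) applied to $G$, and the convolution of $g$ with a kernel bounded by $C|x|^{1-d}$. This kernel is locally in $L^{10/7}$, so Young's inequality bounds the second term in $L^5(Z_2)$ by $C\norm{g}_{L^2}$. Adding the three estimates proves~\eqref{eq:local}.

We now raise~\eqref{eq:local} to the fifth power and average over $x_0'$. With $|||e|||^5$ denoting the average over $x'$ of $\norm{e(x',\cdot)}_{L^2(0,1)}^5$, H\"older's inequality gives
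\[
\norm{e}_w^5\le C\big(\norm{q}_w^5+|||e|||^5\big).
\]
In Appendix~\ref{ap:mult} we show that $|||\Gamma q|||\le C|||q|||$, uniformly in the lattice. Since $|||q|||\le C\norm{q}_w$ by~\eqref{eq:embed}, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All constants below depend only on $\C_s$. Let $\delta=|\Delta\C|$ be the operator norm, and note that $\delta\le\delta_0$. We take $\delta_0$ smaller than $1/(2N)$ and than half the least eigenvalue of $\C_s$. Then $\frac12\C_s\le\C_r\le\frac32\C_s$, so that $z_0\in[\frac13,\frac23]$.

Set $h=\phi-\chi_0$, $y=|h|$ and $D=D(\phi)$. Let $e_t$ be the equilibrium strain of $\phi_t$, which is a smooth function of $t$ with values in $L^2$. Let $P_t=\C_r\eps^*-\Delta\C\,e_t$. By~\eqref{eq:layered} and $|\lambda|\le2\lambda_0\le C|\eps^*|$, the fields of the bilayer are bounded:
\begin{equation}\label{eq:bounded}
\norm{e_0}_{L^\infty}+\norm{P_0}_{L^\infty}\le C|\eps^*| .
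\end{equation}

Define $R_t$ like $\Gamma$, but with $\C_{\phi_t}$ in place of $\C_s$. Then $R_tq$ is the unique solution in $L^2$ of
\[
e=\Gamma(q-\phi_t\,\Delta\C\,e).
\]
We argue as Meyers~\cite{Mey} does in the unweighted case. If $\norm{q}_w<\infty$, the right side is a contraction in $\norm{\cdot}_w$ with constant at most $\frac12$, by Lemma~\ref{lem:w}. Its fixed point lies in $L^2$ by~\eqref{eq:embed}, and so equals $R_tq$. Hence $\norm{R_tq}_w\le2N\norm{q}_w$.

Subtracting and differentiating the equilibrium equations, we find
\[
e_t-e_0=t\,R_t(hP_0),\qquad \dot e_t=R_t(hP_t).
\]
Since $y\le1$, the bound~\eqref{eq:bounded} gives $\norm{hP_0}_w\le C|\eps^*|D^{1/5}$. Also $\norm{hP_t}_w\le\norm{hP_0}_w+\delta\norm{e_t-e_0}_w$. Therefore
\[
\norm{e_t-e_0}_w+\norm{\dot e_t}_w\le C|\eps^*|D^{1/5}.
\]
H\"older's inequality gives $\av{wy|q|}\le D^{4/5}\norm{q}_w$ for any $q$. The two powers of $D$ add up to one, and we obtain
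\begin{equation}\label{eq:key}
\av{wy\,(|e_t|+|\dot e_t|)}\le C|\eps^*|\,D .
\end{equation}

Now apply Lemma~\ref{lem:id} to $\phi_t$, for which $|\phi_t-\chi_0|=ty$, and differentiate:
\[
-I\,\frac{d}{dt}\kappa(\phi_t,\lambda)=\av{wy\,B\cdot\C_r\eps^*}-\av{wy\,B\cdot\Delta\C\,(e_t+t\dot e_t)} .
\]
We have $|B|\le C$, $|B\cdot\C_r\eps^*-E_s\alpha|\le C\delta|\eps^*|$ and $|E_s/I-12|\le C\delta$. Together with~\eqref{eq:key} and~\eqref{eq:small}, this yields
\[
\Big|\frac{d}{dt}\kappa(\phi_t,\lambda)+12\alpha D\Big|\le C\delta|\eps^*|D\le C\delta_0\,\alpha D .
\]
Choosing $\delta_0\le6/C$ gives~\eqref{eq:mono}, and integration in $t$ gives~\eqref{eq:main}.
\end{proof}

\section{Objective functions}\label{sec:obj}

\subsection{Work of actuation, blocking load and workpiece}

Suppose that the stimulus does not change the moduli. Under the load $-M$, the compliances of~\cite{ABB} are then $\mathcal C(\phi)$ in the unstimulated state and $\mathcal C(\phi)-\kappa(\phi)$ in the stimulated state. Their difference, the work of actuation, is $\kappa(\phi)$. If the plate acts on a spring of compliance $\gamma$, the moment that it delivers solves $\kappa(\phi,\lambda)=\gamma\lambda$, and equals
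\begin{equation}
J_\gamma(\phi):=\frac{\kappa(\phi)}{\mathcal C(\phi)+\gamma}.
\end{equation}
The workpiece objective minimized in~\cite{ABB} is $1-J_\gamma$, and $J_0$ is the blocking load.

\begin{corollary}\label{cor:obj}
Under the hypotheses of Theorem~\ref{thm:main}, the bilayer $\chi_0$ is the unique maximizer of $\kappa$, and of $J_\gamma$ for every $\gamma\ge0$. The optimal values are
\[
\max\kappa=\frac{3\alpha}2,\qquad \max J_0=\frac{\alpha\,E_sE_r}{2(\sqrt{E_s}+\sqrt{E_r})^2},\qquad \max J_\gamma=\frac{3\alpha I}{2(1+\gamma I)} .
\]
None of these objectives has any other local maximizer among the designs $\phi:Y\to[0,1]$, even in the $L^\infty$ topology.
\end{corollary}

\begin{proof}
For $\kappa$, take $\lambda=0$ in the theorem. For $J_\gamma$, note that $J_\gamma(\phi)-\lambda$ has the sign of $\kappa(\phi,\lambda)-\gamma\lambda$. Let $\phi\ne\chi_0$, and take $\lambda=J_\gamma(\chi_0)\in(0,\lambda_0]$. By~\eqref{eq:main}, $\kappa(\phi,\lambda)<\kappa(\chi_0,\lambda)=\gamma\lambda$, and so $J_\gamma(\phi)<J_\gamma(\chi_0)$.

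Applying the resulting upper bound also to $\check\phi$ shows that $|J_\gamma(\phi)|\le\lambda_0$. We may therefore take $\lambda=J_\gamma(\phi)$ in~\eqref{eq:mono}. It gives $\kappa(\phi_t,\lambda)>\gamma\lambda$, that is $J_\gamma(\phi_t)>J_\gamma(\phi)$, for all $t<1$.
\end{proof}

In particular, allowing more than the fraction $1-z_0$ of responsive material brings no benefit. At equal moduli this fraction is one half, close to the saturation value reported in~\cite{ABB}.

\subsection{The filtered problem}

Under the same hypotheses, consider the maximization of the work of actuation over the designs $\phi=(F*\rho)^p$. Here $F$ is a renormalized filter of radius $R_f$ as in~\cite{ABB}, and we assume that the volume constraint admits $\rho=\chi_0$. This choice of $\rho$ gives a design that equals $\chi_0$ for $w\ge R_f$, and so has $D\le R_f^2$. By~\eqref{eq:main}, any maximizer $\phi$ of the filtered problem satisfies $D(\phi)\le3R_f^2$. For a given value of $\av{|\phi-\chi_0|}$, the quantity $D(\phi)$ is least when the deviation is packed against the interface, so that $D(\phi)\ge\frac14\av{|\phi-\chi_0|}^2$. We conclude that
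\begin{equation}
0\le\frac{3\alpha}2-\kappa(\phi)\le18\alpha R_f^2,\qquad \av{|\phi-\chi_0|}\le2\sqrt3\,R_f .
\end{equation}
Thus the filtered optima converge strongly to the bilayer as the filter is removed.

\section{Optimizing the work of actuation at larger contrast}\label{sec:large}

We now drop the assumption~\eqref{eq:small} and study the free curvature. Let
\[
m:=\max\{E_r/E_s,\;E_s/E_r\},\qquad \mu:=m-1,\qquad n:=\sqrt m .
\]
By Remark~\ref{rem:sym} and scaling, we assume in all the proofs of this section that $E_s=1$, $E_r=m$ and $\alpha=1$.

\subsection{Explicit bounds for all designs}

The alignment between the spontaneous strain and the bending mode is measured by
\begin{equation}
A:=\frac{\sqrt{(\eps^*\cdot\C_s\eps^*)(M\cdot\C_s^{-1}M)}}{M\cdot\eps^*}\ \ge1 .
\end{equation}
We have $A=1$ exactly when $\C_s\eps^*$ is a multiple of $M$.

\begin{theorem}\label{thm:bounds}
Let $\C_r$ be a multiple of $\C_s$. Then every design satisfies
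\begin{equation}\label{eq:root3}
\kappa(\phi)\le\sqrt3\,A\,\alpha .
\end{equation}
If moreover $\mu\le\frac12$ and $\mu A\le1$, then every design satisfies
\begin{equation}\label{eq:quartic}
\kappa(\phi)\le\frac{3\alpha}{2}\Big(1+\frac{(\mu A)^4}{16}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We use the inner product $(a,b)=\C_sa\cdot b$ and its norm $|\cdot|_s$. Here $B=\C_s^{-1}M$ is constant, $|B|_s=1$ and $|\eps^*|_s=A$. Put $c=1+\mu\phi$, and define $Gq\in\E$ by $\av{(c\,Gq-q,\tilde e)}=0$ for all $\tilde e\in\E$. The operator $G$ is symmetric, and
\begin{equation}\label{eq:G}
0\le\av{(q,Gq)}\le\av{|q|_s^2/c}.
\end{equation}

To prove~\eqref{eq:root3} we may assume $\mu>0$, by continuity. We remove the spontaneous strain by a uniform field, following Levin~\cite{Lev}:
\[
\C_s^{-1}\sigma=c\Big(e-\frac m\mu\eps^*\Big)+\frac m\mu\eps^* .
\]
Since $\eps^*\in\E$, it follows that $e=\mathcal H\eps^*$ with $\mathcal H=\frac m\mu(1-G)$. On $\E$, the operator $G$ is the inverse of the compression of $c$, so $1/m\le G\le1$ and $0\le\mathcal H\le1$. The field $(z-\frac12)B$ is orthogonal to constants. Hence, by~\eqref{eq:k},
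\[
\kappa(\phi)=12\av{\big((z-\tfrac12)B,\ (\mathcal H-\tfrac12)\eps^*\big)}\le12\cdot\frac1{\sqrt{12}}\cdot\frac A2=\sqrt3A .
\]

To prove~\eqref{eq:quartic} we may again assume $\mu>0$. Split $\eps^*=\eps_1+\eps_2$ orthogonally, with $\eps_1\in\C_s^{-1}\Sy'$ and $\eps_2\in\R^d\odot\mathbf e_d$. The free strain of the bilayer is $e_0=f\eps_1+\chi_0\eps_2$, where $f$ is given by~\eqref{eq:vill} with $\lambda=0$. Therefore
\begin{equation}\label{eq:pi}
\pi:=m\eps^*-\mu e_0=b\,\eps_1+(m-\mu\chi_0)\eps_2,\qquad (B,\pi)=b(z):=n-\tfrac32\mu(z-z_0).
\end{equation}
The function $b$ decreases from $n(3n-1)/2$ at $z=0$, through $n$ at $z_0$, to $(3-n)/2$ at $z=1$.

Let $h=\phi-\chi_0$, $y=|h|$ and $\eta=(z-z_0)B$. Then $e-e_0=G(h\pi)$. Lemma~\ref{lem:id}, polarization and~\eqref{eq:G} give, for every $t>0$,
\[
I\big(\kappa(\phi)-\tfrac32\big)=-\av{wyb}-\mu\av{(h\eta,G(h\pi))}\le\av{-wyb+\frac{\mu\,y^2}{4tc}\,|\pi-t\eta|_s^2}.
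\]
We have $y^2/c\le y$ above the interface, and $y^2/c\le y/m$ below it. Expanding the square and using $y\le1$, we obtain
\begin{equation}\label{eq:gplus}
I\big(\kappa(\phi)-\tfrac32\big)\le\int_{z_0}^1g_+\,dz+\frac1m\int_0^{z_0}g_+\,dz,\qquad g:=\frac{\mu}{4t}\big(|\pi|_s^2+t^2w^2\big)-\frac{m+1}2\,wb .
\end{equation}

Now use $1\le m\le\frac32$. Above the interface, $\frac{m+1}2b\ge\frac14(n^2+1)(3-n)\ge1$ and $|\pi|_s^2\le mA^2\le1.8A^2$. Below it, $\frac{m+1}2b\ge n$ and $|\pi|_s^2\le\frac14m(3n-1)^2A^2\le1.8\,mA^2$. Put $s=w$ above and $s=w/n$ below, so that $0\le s\le\frac12$, and choose $t=6/\mu$. Then $g$ above and $g/m$ below are both at most
\[
\psi(s):=\omega-s+\tfrac32s^2,\qquad \omega:=0.075\,(\mu A)^2\le0.075 .
\]
The convex function $\psi$ is negative at $1.2\,\omega$ and at $\frac12$, so $\int_0^{1/2}\psi_+\,ds\le0.6\,\omega^2$. Since $1/I=3/z_0^2\le12$, the bound~\eqref{eq:gplus} gives
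\[
\kappa(\phi)-\tfrac32\le12\,(1+n)\cdot0.6\,\omega^2\le\tfrac3{32}(\mu A)^4 .\qedhere
\]
\end{proof}

For the mean curvature of an isotropic three-dimensional plate under thermal expansion, $A^2=3(1-\nu)/(2-4\nu)$. With $\nu=0.3$ and $m=1.4$, the bound~\eqref{eq:quartic} shows that no design exceeds the bilayer by as much as $1.2\%$. The bound~\eqref{eq:root3} shows that stiffness contrast alone cannot amplify the curvature without limit. This is unlike the situation with voids, where two materials can produce arbitrarily large thermal expansion~\cite{Lak}.

\subsection{Layered designs}

The next result holds for any pair of materials and any principal mode.

\begin{theorem}\label{thm:layer}
If $m\le9$, then $\chi_0$ is the unique maximizer of $\kappa$ among classical layered designs. If $m>9$, define $\beta\in(\frac14,\frac1{\sqrt{12}})$ by $\mu=32\beta^3/(1-12\beta^2)^2$. The maximum over classical layered designs is then
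\begin{equation}\label{eq:tri}
\alpha\Big[\frac32+\frac{(4\beta-1)^2(6\beta+1)}{8\beta^2(1-2\beta)}\Big]>\frac{3\alpha}{2}.
\end{equation}
It is attained by three layers, with the stiffer material in the middle, and it tends to $\sqrt3\,\alpha$ as $m\to\infty$.
\end{theorem}

\begin{proof}
For $\theta:(0,1)\to[0,1]$, let $c=1+\mu\theta$. Let $f$ be the affine function for which $cf-m\theta$ is orthogonal to $1$ and $z$, and let $\kappa$ be its slope. For classical $\theta$ this is~\eqref{eq:beam}. The slope is a continuous function of three moments of $\theta$, so it has a maximizer. At the maximizer $\kappa\ge\frac32$.

Let $z_1$ be the centroid of $c$. The first variation is given by
\[
\dot\kappa\int_0^1c\,(z-z_1)^2dz=\int_0^1\dot\theta\,(z-z_1)(m-\mu f)\,dz .
\]
If $\mu=0$, this forces $\theta=\chi_0$. Otherwise write $m-\mu f=\mu\kappa(z_2-z)$, so that
\begin{equation}\label{eq:res}
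cf-m\theta=\kappa\,c\,(z-z_2)+m/\mu .
\end{equation}
The integral of~\eqref{eq:res} vanishes, which gives $\kappa(z_2-z_1)\int c\,dz=m/\mu$ and hence $z_2>z_1$. By the first variation, $\theta$ is the characteristic function of $(z_1,z_2)\cap(0,1)$. If $z_2\ge1$, the design is a bilayer whose interface is at the centroid, which is $\chi_0$.

Suppose that $z_2<1$, and put $s=z_2-z_1$ and $\beta=\mu s^2/2$. The centroid condition, and the orthogonality of~\eqref{eq:res} to $z-\frac12$ and to $1$, become
\[
z_1=\tfrac12+\beta,\qquad \beta^2+\frac{\beta s}3=\frac1{12},\qquad \kappa=\frac{2\beta+s^2}{2\beta(s+2\beta)} .
\]
Thus $s=1/(4\beta)-3\beta$. The conditions $z_2<1$ and $s>0$ are equivalent to $\frac14<\beta<\frac1{\sqrt{12}}$. On this interval, $\mu=2\beta/s^2=32\beta^3/(1-12\beta^2)^2$ increases from $8$ to $\infty$. So this case cannot occur if $m\le9$.

If $m>9$, these formulas define exactly one design, and it satisfies the equilibrium equations. Substituting for $s$ shows that its curvature is~\eqref{eq:tri}. Since this exceeds $\frac32$, it is the maximizer. As $m\to\infty$ we have $s\to0$ and $\beta\to1/\sqrt{12}$, so that $\kappa\to\sqrt3$.
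\end{proof}

Hence Theorem~\ref{thm:main} is false without a restriction on the contrast. Also, the bound~\eqref{eq:root3} is sharp when $A=1$: the supremum of the free curvature over all designs and all stiffness ratios is then exactly $\sqrt3\,\alpha$.

\subsection{Oblique laminates}

One might hope that layered designs are always optimal. This fails already for the thermal bimetallic strip.

\begin{theorem}\label{thm:oblique}
Let $d=2$, let the materials be isotropic with a common non-negative Poisson ratio, and let $\eps^*=\alpha\,\mathrm{Id}$ and $M=\mathbf e_1\otimes\mathbf e_1$. If $3+2\sqrt2<m\le9$, then some classical design has a larger free curvature than every classical layered design.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:layer}, it suffices to improve on $\chi_0$. We have $B=\mathrm{diag}(1,-\nu)$, where $\nu\ge0$ is the planar Poisson ratio. Since $1+\sqrt2<n\le3$, there is a non-horizontal unit vector $t$ with $t\cdot Bt=X:=1/(n-1)$.

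In the skin $1-\rho<z<1$ of the responsive layer, insert equally spaced structural stripes parallel to $t$, with volume fraction $\theta$. Let their spacing tend to zero through values compatible with a fixed lattice. By the homogenization of simple laminates~\cite{All,Mil}, the local averages of the fields in the two materials converge. Their limits have the same tangential strain, and their stresses differ by a multiple of $t\otimes t$. The limit problem is layered, and its coefficients are uniformly within $O(\theta)$ of those of $\chi_0$. So the limiting strain in the responsive material is $e_0+O(\theta)$. That in the stripes is $e_{\rm in}+O(\theta)$, where $e_{\rm in}$ is determined from $e_0$ by the jump conditions.

In the responsive layer of $\chi_0$ the stress is uniaxial, so $e_0-\eps^*$ is a multiple of $B$. Thus the field~\eqref{eq:pi} is $\pi=\mathrm{Id}-(1-b)B$ there. Put $\pi_{\rm in}=m\eps^*-\mu e_{\rm in}$. The stresses outside and inside a stripe are $\C_s(m\eps^*-m\pi)/\mu$ and $\C_s(m\eps^*-\pi_{\rm in})/\mu$. The jump conditions give
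\[
\pi_{\rm in}=m\pi-\mu\,(t\cdot\pi t)\,\C_s^{-1}(t\otimes t),\qquad M\cdot\pi_{\rm in}=mb-\mu X\big(1-(1-b)X\big).
\]
At $z=1$ we have $b=(3-n)/2$, and so $M\cdot\pi_{\rm in}=-\frac12(n-1)(n^2-2n-1)<0$. We fix $\rho$ so small that this sign persists in the skin. Passing to the limit in~\eqref{eq:id}, we find
\[
I\big(\tfrac32-\lim\kappa\big)=\theta\int_{1-\rho}^1w\,M\cdot\pi_{\rm in}\,dz+O(\theta^2).
\]
This is negative for small $\theta$.
\end{proof}

\section{Example in two dimensions: A slender lifting actuator}\label{sec:cant}

We return to the cantilever of~\cite{ABB}. Let $d=2$, $M=\mathbf e_1\otimes\mathbf e_1$ and $\Omega=(0,L)\times(0,1)$, with coordinates $(x,z)$ and $L\ge4$. A design is now any measurable $\phi:\Omega\to[0,1]$, and the stress is~\eqref{eq:stress} with $e=\eps(u)$. The end $x=0$ is clamped and the long faces are free. Since a point load has infinite energy, we apply the traction $6Fz(1-z)\mathbf e_2$, of resultant $F$, at $x=L$. The stroke against this load is
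\[
U(\phi,F):=-\int_0^16z(1-z)\,u_2(L,z)\,dz,
\]
and the blocking load is the value of $F$ at which it vanishes. Reversing the signs of $\eps^*$, $u$ and the load gives the contracting actuator of~\cite{ABB}. Throughout this section $|F|L\le2\lambda_0$, and constants depend only on $\C_s$, $\C_r$ and $\eps^*$.

\begin{theorem}\label{thm:cant}
Under the hypotheses of Theorem~\ref{thm:main}, every design satisfies
\begin{equation}\label{eq:cant}
U(\phi,F)\le\frac{3\alpha L^2}{4}-\frac{FL^3}{3I}-6\alpha\int_\Omega(L-x)\,w\,|\phi-\chi_0|\,dx\,dz+CL^{7/4},
\end{equation}
and for $\phi=\chi_0$ equality holds up to $O(L^{7/4})$. Consequently, as $L\to\infty$, the suprema over all designs of the free stroke and of the blocking load are
\[
\frac{3\alpha L^2}{4}\big(1+O(L^{-1/4})\big)\qquad\text{and}\qquad\frac{9\alpha I}{4L}\big(1+O(L^{-1/4})\big).
\]
Any designs $\phi_L$ that are at least as good as $\chi_0$ for either objective satisfy $L^{-1}\int_\Omega|\phi_L-\chi_0|\to0$.
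\end{theorem}

The proof uses one lemma, valid at any contrast, which reduces the cantilever to periodic cells. Let $\ell=\lceil\sqrt L\,\rceil$.

\begin{lemma}\label{lem:cells}
For every $\phi$ and $F$ there is an offset $x_0\in\{0,\dots,\ell-1\}$ with the following property. Let $x_j=x_0+j\ell$, and let $\phi_j$ be the periodic extension of the restriction of $\phi$ to $Y_j=(x_j,x_{j+1})\times(0,1)$. Then
\begin{equation}\label{eq:cells}
U(\phi,F)=\sum_{Y_j\subset\Omega}\ell\,(L-x_j)\,\kappa\big(\phi_j,F(L-x_j)\big)+O(L^{7/4}).
\end{equation}
\end{lemma}

\begin{proof}
The stress field $S$ with $S_{11}=-12(L-x)(z-\frac12)$, $S_{12}=6z(1-z)$ and $S_{22}=0$ is in equilibrium with the unit end load. Hence $\int_\Omega(\sigma-FS)\cdot e=0$, and since $|FS|\le C$ we get $\int_\Omega|e|^2\le CL$. Also, with $T_0=12(z-\frac12)M$,
\[
U=-\int_\Omega S\cdot e=\int_\Omega(L-x)\,T_0\cdot e+O(L).
\]
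The two incomplete cells at the ends contribute $O(L\sqrt\ell\sqrt L)$. Replacing $x$ by $x_j$ in the other cells costs $O(\ell L)$. So, for any offset,
\begin{equation}\label{eq:Usum}
U=\sum_{Y_j\subset\Omega}(L-x_j)\int_{Y_j}T_0\cdot e+O(L^{7/4}).
\end{equation}
Let $N_j$ be the union of the two unit squares at the ends of $Y_j$, and let $a_j=1+\norm{e}_{L^2(N_j)}$. By averaging over the offsets, we can choose one for which $\sum a_j^2\le CL/\ell$. Then also $\sum a_j\le CL/\ell$.

Suppose that a stress $T\in L^2(Y_j)$ is divergence free, has no traction on the long faces, and has zero resultant force and moment on cross-sections. We claim that
\begin{equation}\label{eq:ends}
\Big|\int_{Y_j}T\cdot\eps(v)\Big|\le C\norm{T}_{L^2(N_j)}\norm{\eps(v)}_{L^2(N_j)}\qquad\forall\,v\in W^{1,2}(Y_j).
\end{equation}
Indeed, $T$ does no work on a displacement whose trace on each end is a rigid motion. So we may replace $v$ by $\zeta_-(v-r_-)+\zeta_+(v-r_+)$. Here $r_\pm$ are any rigid motions, and $\zeta_\pm$ are cutoffs supported in the two squares and equal to one on the respective ends. Korn's inequality on the squares gives~\eqref{eq:ends}.

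Let $\eta_j\in\E$ be the strain of the periodic design $\phi_j$ under the moment $M$, with no spontaneous strain, and let $\tau_j=\C_{\phi_j}\eta_j$. By~\eqref{eq:k}, $\tau_j-T_0$ is orthogonal to $\E$. It follows that $\norm{\eta_j}_{L^2(Y_j)}\le C\sqrt\ell$ and $\int_{Y_j}T_0\cdot\eta_j=\ell\,\mathcal C(\phi_j)$. Reciprocity with the free state of $\phi_j$ gives $\ell\,\kappa(\phi_j)=\int_{Y_j}\phi\,\C_r\eps^*\cdot\eta_j$, and therefore
\begin{equation}\label{eq:betti}
\int_{Y_j}(\tau_j\cdot e-\sigma\cdot\eta_j)=\ell\,\kappa(\phi_j).
\end{equation}

Both $\tau_j-T_0$ and $\sigma-FS$ satisfy the hypotheses of~\eqref{eq:ends}. For the first, orthogonality to $\E$ makes the averages of the resultants vanish. The force resultants are constant in $x$, hence zero, and then the same holds for the moment. We may thus replace $\tau_j$ by $T_0$ and $\sigma$ by $FS$ in~\eqref{eq:betti}, with an error $O(\sqrt\ell\,a_j)$. Since $FS=-F(L-x_j)T_0+O(\ell/L)$ on $Y_j$, we obtain
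\[
\int_{Y_j}T_0\cdot e=\ell\,\kappa\big(\phi_j,F(L-x_j)\big)+O\big(\sqrt\ell\,a_j+\ell^2/L\big).
\]
Inserted in~\eqref{eq:Usum}, these errors sum to $O(L^2/\sqrt\ell+\ell L)=O(L^{7/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cant}]
Apply~\eqref{eq:main} to each term of~\eqref{eq:cells}. This is allowed because $\delta_0$ does not depend on the period $\ell$. Replacing the sums by integrals costs $O(\ell L)$, and gives~\eqref{eq:cant} together with the statement for $\chi_0$.

The formula for the free stroke is the case $F=0$. The function $U(\phi,\cdot)$ is affine and strictly decreasing. The first two terms on the right of~\eqref{eq:cant} cancel at $F=9\alpha I/(4L)=3\lambda_0/(2L)$, which is inside the permitted range. This gives the formula for the blocking load. Finally, compare $\phi_L$ with $\chi_0$ at $F=0$ or at the blocking load of $\chi_0$. We get $\int_\Omega(L-x)w|\phi_L-\chi_0|=O(L^{7/4})$, which implies the last claim.
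\end{proof}

For proportional moduli of any fixed ratio, Lemma~\ref{lem:cells} and~\eqref{eq:root3} place the optimal free stroke between $\frac34\alpha L^2$ and $\frac{\sqrt3}2A\alpha L^2$, up to $O(L^{7/4})$. The plane strain data of~\cite{ABB} give $A^2=2(1-\nu)=1.4$, so these limits differ by a factor of less than $1.37$. In the slender limit, this bounds the dependence of the saturated work on the stiffness ratio, which was observed there to be weak.

\section{Conclusions}\label{sec:con}

We have shown that, at small elastic contrast and in a principal bending mode, no periodic arrangement of a responsive and a structural material improves on Villarceau's bilayer. In this regime the design problem needs no regularization. It has one solution, which is classical and is shared by all three objectives. At larger contrast the bilayer loses its optimality for the work of actuation, to a three-layer design when $m>9$, and in the planar thermal problem to an oblique laminate as soon as $m>3+2\sqrt2$.

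Several questions remain. We have not found the exact range of contrast in which the bilayer is optimal, since $\delta_0$ comes from singular integral estimates and is not explicit. It would be interesting to know whether this range is all of $m\le9$ when the moduli are proportional and $A=1$. Our proof also needs the adjoint field to vanish on the interface. It therefore does not identify the optimum when the volume constraint excludes $\chi_0$, when the mode is not principal, or when the cantilever is short. Finally, the analysis is confined to linear elasticity and to designs without voids.

\appendix

\section{An estimate uniform in the period}\label{ap:mult}

We prove the inequality $|||\Gamma q|||\le C|||q|||$ used in Lemma~\ref{lem:w}. Let $\mathsf H$ be the complexification of $L^2(0,1;\Sy)$, with the inner product $\int\C_sp\cdot\bar q\,dz$. Expand in Fourier series in $x'$. At a frequency $\xi\ne0$, the coefficients of compatible strains form the range of
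\[
\mathsf D_\xi v:=i\xi\odot v+\mathbf e_d\odot\partial_zv,
\]
where $v$ is a complex vector field in $W^{1,2}(0,1)$. So $\Gamma$ acts on this frequency as $\Pi(\xi)\C_s^{-1}$, where $\Pi(\xi)$ is the orthogonal projection of $\mathsf H$ on that range. We show that
\begin{equation}\label{eq:mikhlin}
\norm{\nabla_\xi^j\Pi(\xi)}\le C_j|\xi|^{-j}\qquad(j\ge0,\ \xi\ne0).
\end{equation}

\emph{Low frequencies.} Write $\xi=r\omega$ with $|\omega|=1$ and $0<r\le2$. Split vectors as $v=(v_\parallel,v_d)$, and let $\mathsf Jg(z)=\int_0^zg$. Every $v$ can be written uniquely as
\begin{equation}\label{eq:param}
v_d=\mathsf Jg_d+r^{-2}b,\qquad v_\parallel=\mathsf Jg_\parallel-ir\omega\,\mathsf J^2g_d+r^{-1}(a-izb\,\omega),
\end{equation}
with a vector field $g\in L^2(0,1)$, a constant horizontal vector $a$ and a scalar $b$. Then
\[
\mathsf D_\xi v=\mathsf T_{r,\omega}(g,a,b):=g\odot\mathbf e_d+i\omega\odot a+zb\,\omega\otimes\omega+ir\,\omega\odot\mathsf Jg_\parallel+r^2(\mathsf J^2g_d)\,\omega\otimes\omega .
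\]
The operator $\mathsf T=\mathsf T_{r,\omega}$ is a polynomial in $(r,\omega)$. It is bounded below, uniformly for $0\le r\le2$. Indeed, the last column of its value controls $g$, and the in-plane part then controls $a$ and $b$. Hence its range is closed, and $\Pi=\mathsf T(\mathsf T^*\mathsf T)^{-1}\mathsf T^*$ is smooth in $(r,\omega)$ up to $r=0$. The chain rule gives~\eqref{eq:mikhlin} for $|\xi|\le1$.

\emph{High frequencies.} For $\frac12\le r\le1$, the lower bound on $\mathsf T$ and~\eqref{eq:param} give
\[
\norm{\partial_zv}_{L^2}+r\norm{v}_{L^2}\le C\norm{\mathsf D_\xi v}_{L^2}.
\]
This extends to all $r\ge\frac12$, by cutting $(0,1)$ into $\lceil r\rceil$ equal intervals and rescaling each. Fix $\xi_0$ with $r_0=|\xi_0|\ge1$, and give $W^{1,2}(0,1)$ the norm $(\norm{\partial_zv}^2+r_0^2\norm{v}^2)^{1/2}$. For $|\xi-\xi_0|\le r_0/2$, the operator $\mathsf D_\xi$ is an affine function of $\xi/r_0$ with bounded coefficients, and it is uniformly bounded below. Differentiating $\Pi=\mathsf D_\xi(\mathsf D_\xi^*\mathsf D_\xi)^{-1}\mathsf D_\xi^*$ gives~\eqref{eq:mikhlin} at $\xi_0$.

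\emph{Conclusion.} We use two results from~\cite[Chapter 5]{HNVW}. By Mikhlin's theorem for Hilbert space valued functions, a symbol satisfying~\eqref{eq:mikhlin} is a multiplier on $L^5(\R^{d-1};\mathsf H)$, with norm controlled by finitely many $C_j$. By de Leeuw's theorem, the restriction of a continuous multiplier to a lattice is a periodic multiplier of no larger norm. We apply these to $(1-\vartheta(\xi/\rho))\Pi(\xi)$, where $\vartheta$ is smooth, compactly supported and equal to one near the origin. This symbol is continuous and satisfies~\eqref{eq:mikhlin} uniformly in $\rho$. For small $\rho$ it equals $\Pi$ at every nonzero frequency of the given lattice. The remaining zero frequency of $\Gamma q$ is an orthogonal projection of the horizontal average of $\C_s^{-1}q$, which is bounded by $C|||q|||$. This proves the estimate, with a constant depending only on $\C_s$.

\end{document}
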